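# Payoff Sets and Complexity of Correlated Equilibria in Turn-Based Limit-Average Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of payoffs arise from correlated equilibria in finite turn-based games with limit-average objectives and no chance moves. A subset of $\mathbb R^k$ is the set of equilibrium payoffs of $k$ designated players, in such a game with possibly further players, if and only if it is nonempty, bounded, convex and analytic. With rational rewards, one obtains exactly the bounded convex $\Sigma^1_1$ sets that contain a rational point. In particular, the payoff set of a finite game need not be Borel, and deciding whether some correlated equilibrium meets given lower bounds on the payoffs is $\Sigma^1_1$-complete, even for one fixed game. Hardness holds for every solution concept between Nash equilibrium and coarse correlated equilibrium. Finally, we show that this decision problem for correlated equilibria in turn-based games is in PSPACE for two players and undecidable for three.

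## 1 Introduction

A system whose components pursue their own long-run goals can be modelled as a game on a finite graph in which each player maximises her average reward. A designer then wants to know which payoffs are compatible with selfish behaviour. Ummels and Wojtczak [20] studied this question for Nash equilibria. They proved that it is NP-complete for pure strategies and undecidable for randomised strategies, even in turn-based games with 14 players.

The usual remedy for the intractability of Nash equilibria is to let the players coordinate through random signals. The resulting *correlated equilibria* [3] are defined by linear constraints. In a one-shot game their payoffs form a polytope, over which one can optimise by linear programming. There is reason to hope that the remedy also works on graphs. The reduction in [20] relies on the fact that a player who randomises must be indifferent between her options, and this is no longer true once a signal tells her what to do.

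We therefore ask what the set of correlated equilibrium payoffs can look like, and whether one can decide if it contains a vector above a given threshold. We call the latter problem CE. For turn-based limit-average games without chance moves, we prove the following results.

1. CE is in PSPACE for two players.
2. CE is undecidable for three players.
3. The projections of payoff sets onto $k$ of the players are exactly the nonempty bounded convex analytic subsets of $\mathbb R^k$. For rational rewards, they are exactly the bounded convex $\Sigma^1_1$ sets that contain a rational point.
4. CE is $\Sigma^1_1$-complete. It remains so for one fixed game, with only the threshold as input.

The third item is our main result. The conditions in it are easily seen to be necessary, and the theorem says that there are no others. Correlation thus provides convexity and no further regularity. A disc is the payoff set of two players in a finite game with rational rewards, and so is an open disc together with a suitable non-Borel part of its boundary.

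All our lower bounds use games in which nonzero rewards occur only at terminal states. In the games behind the last two items, Nash equilibria and coarse correlated equilibria have the same payoffs, so no solution concept between these two escapes the lower bound. For concurrent games, we deduce that the mere existence of an equilibrium of any of these kinds is $\Sigma^1_1$-hard.

Convexity poses two obstacles. First, a mediator can replace a configuration of a simulated machine by a lottery over other configurations. We prevent this by placing all configurations on a parabola. Second, the simulation ends with probability 1, so a liveness condition cannot be imposed on its infinite runs directly. We only force the live runs to be *dense* among those that the mediator uses. In finite dimension, this is enough to control the expected payoff exactly.

### Related work

Correlated equilibria are due to Aumann [3], their coarse variant to Moulin and Vial [17], and signals sent during the play were studied by Forges [9]. Solan and Vieille [19] proved that every finite stochastic game has approximate correlated equilibria of the last kind. Lehrer, Solan and Viossat [13] characterised the equilibrium payoff sets of one-shot two-player games; for correlated equilibria, these are the nonempty polytopes. Our main theorem answers the analogous question on graphs, allowing auxiliary players.

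Optimal correlated equilibria have mostly been studied for finite horizons or discounted payoffs; see [7] for game trees. Zhang, Cheng and Conitzer [21] approximate them efficiently in two-player turn-based stochastic games with a finite horizon. For discounted games, Gan and Majumdar [10] give an algorithm that relaxes both optimality and the incentive constraints, and they prove NP-hardness if the latter are not relaxed. Abreu, Brooks and Sannikov [1] study discounted games with pure actions and public randomisation, and bound the number of extreme payoffs for two players. As in [1, 21], our two-player algorithm concentrates on points where an incentive constraint binds. The additional difficulty is that, without discounting, a limit of equilibrium payoffs need not be attained.

For Nash equilibria, Bouyer, Markey and Stan [4] proved undecidability for three players in concurrent games with invisible actions. Brice, Henzinger and Thejaswini [5] decide an approximate version of the problem in stopping games.

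From [20] we take the states at which a player may quit, the pair of players that enforces a fair coin, the separate monitoring of even and odd steps, and the use of a game without equilibria as an outside option. We also use the Cantor encoding of stacks [18], the link between recurrence and $\Sigma^1_1$ [11], replicated secret sharing [12], self-generating sets of payoffs [2], and Pareto weights that grow when a constraint binds [14]. Lifting points to a parabola is a standard device in convex geometry.

## 2 Turn-Based Games

A *turn-based game* consists of

- a finite set $\Pi$ of players,
- a finite directed graph whose vertices, called *states*, all have a successor,
- for each state, a player who *controls* it,
- for each state $s$, a reward vector $r(s)\in\mathbb R^\Pi$,
- an initial state $s_0$.

The game is *rational* if all rewards are rational. In decision problems, games are rational and numbers are written in binary.

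The player who controls the current state chooses the next one. This produces an infinite path $\pi=s_0s_1\dots$, called a *play*, whose finite prefixes are *histories*. The payoff of $\pi$ is the vector $\phi(\pi)$ given by
$$\phi_i(\pi)=\liminf_{n\to\infty}\frac1n\sum_{l<n}r_i(s_l).$$
It does not change when a prefix of $\pi$ is removed. A state is *terminal* if it is its own only successor. In a *terminal-reward game*, all other states have reward $0$. Vectors are compared coordinatewise.

### Values and paths

By [8], for each player $i$ there are numbers $\operatorname{val}_i(s)$ with the following properties. Player $i$ has a positional strategy under which every play from any state $s$ gives her at least $\operatorname{val}_i(s)$. The other players have positional strategies under which every play from $s$ gives her at most $\operatorname{val}_i(s)$. If $i$ controls $s$, then $\operatorname{val}_i(s)\ge\operatorname{val}_i(t)$ for all successors $t$. Each value is the mean reward of a simple cycle, and can be computed in polynomial space by enumerating positional strategies.

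We need the following result from the appendix of [20].

**Fact.** *In a strongly connected finite graph with rational reward vectors, the set of payoffs of infinite paths is a linear image of a polytope. The linear map and inequalities defining the polytope can be computed in polynomial time.*

### Analytic sets

A subset of $\mathbb R^k$ is *analytic* if it is the projection of a closed subset of $\mathbb R^k\times\mathbb N^{\mathbb N}$. It is $\Sigma^1_1$ if the closed set can be chosen effectively closed. The analytic sets are those that are $\Sigma^1_1$ relative to some oracle. The class $\Sigma^1_1$ contains the arithmetical relations and is closed under computable preimages and under existential quantification over sequences of reals.

A set $A$ of infinite words is $\Sigma^1_1$ if and only if there is a decidable tree $T$ such that
$$\delta\in A\iff\exists f\in\mathbb N^{\mathbb N}\ \forall n\ (\delta{\restriction}n,f{\restriction}n)\in T.$$
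Deciding whether a primitive recursive tree has an infinite branch is $\Sigma^1_1$-complete. See [16] for these facts.

## 3 Correlated Equilibria

A *device* is a probability space together with a random variable, called a *signal*, for each player and each history. In the game extended by the device, a strategy of player $i$ selects a distribution over moves as a measurable function of the current history and of her own signals at its prefixes. A *correlated equilibrium* is a device together with a strategy profile in which no player can increase her expected payoff by changing her strategy. Its *outcome* is the induced distribution on plays, and its *payoff* is the expectation of $\phi$.

The equilibrium is *public* if in each round all players receive the same fresh uniform number from $[0,1]$. It is in *normal form* if signals are only sent before the first move. If there are no signals, it is a *Nash equilibrium*.

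A *coarse correlated equilibrium* is a distribution over profiles of pure strategies of the original game such that no player gains by ignoring the draw and using a strategy fixed in advance. Every correlated equilibrium induces a coarse one with the same outcome, obtained by fixing the randomness of the device and of the players.

**Example 1.** First player 1 and then player 2 may stop the game with payoff $(1,1)$. If neither does, player 1 proposes $(4,0)$ or $(0,4)$. Player 2 either accepts or vetoes, and a veto yields $(-1,-1)$.

Suppose that a Nash equilibrium reaches the proposal stage. Every proposal made with positive probability is accepted, so player 1 makes only one. The player to whom it gives $0$ then prefers to stop. Hence $(1,1)$ is the only Nash equilibrium payoff. On the other hand, $(2,2)$ is a correlated equilibrium payoff: a public coin tossed at the proposal stage selects the proposal, and player 2 vetoes the other one.

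The decision problem CE is defined as follows.

> Given a rational turn-based game and a vector $x\in\mathbb Q^\Pi$, decide whether the game has a correlated equilibrium with payoff at least $x$.

### Guarded graphs

A *guarded graph* is a finite directed graph without dead ends in which each node has a reward vector and at most one *guard*, an inequality of the form $v_i\ge c$. We write $H_n$ for the set of vectors that satisfy the guard of the node $n$; if $n$ has no guard, this is the whole space.

A *plan* from $n$ is a probability measure on the infinite paths from $n$ such that
$$v(h):=\mathrm E(\phi\mid h)\in H_m$$
for every finite path $h$ of positive probability, where $m$ is the last node of $h$. A plan is *terminating* if it reaches a terminal node almost surely.

Let $K_n$ be the set of expected payoffs of plans from $n$. Mixtures of plans are plans, and conditioning a plan on a finite path gives a plan from its last node. Hence $K_n$ is convex, and
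$$K_n=H_n\cap\operatorname{conv}\bigcup_{n\to m}K_m.\tag{1}$$

The *guarded graph of a game* is obtained by subdividing each edge $(s,t)$. The new node has reward $r(s)$ and guard $v_i\ge\operatorname{val}_i(s)$, where $i$ controls $s$. Subdividing does not change the payoff of any play. The next proposition is the usual argument by threats; compare [19, 21].

**Proposition 2.** *For a distribution on the plays of a turn-based game, the following are equivalent: it is the outcome of a correlated equilibrium; it is the outcome of a public correlated equilibrium; it is a plan in the guarded graph of the game.*

*Proof.* Suppose that the outcome of a correlated equilibrium violates a guard. Then there is a history $ht$ of positive probability such that $h$ ends in a state $s$ of player $i$ and $v_i(ht)<\operatorname{val}_i(s)$. Let player $i$ behave as before until she is about to choose $t$ at $h$, and use her optimal positional strategy from then on. This increases her payoff, a contradiction.

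Conversely, given a plan, let the public signal select each move with its conditional probability under the plan. If player $i$ is the first to disobey, the others switch to their optimal strategies against her. Disobeying at a state $s$ gives her at most $\operatorname{val}_i(s)$. By the guards, obeying gives her at least as much in expectation, whichever move has been selected. ∎

**Proposition 3.** *The set of correlated equilibrium payoffs of a turn-based game is nonempty, bounded, convex and analytic. If the game is rational, this set is $\Sigma^1_1$ and contains a rational point. Moreover, CE is in $\Sigma^1_1$.*

*Proof.* By Proposition 2, the set equals $K_{s_0}$, which is bounded and convex. If every player uses her own optimal positional strategy, the resulting play satisfies all guards. This play is ultimately periodic, so its payoff is rational if the game is.

A measure on plays is determined by the probabilities of the countably many histories. Write $a_l$ for the average of the first $l$ rewards of player $i$. Bounded convergence gives
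$$\mathrm E(\phi_i\cdot 1_h)=\sup_n\inf_{m\ge n}\mathrm E\Big(\min_{n\le l\le m}a_l\cdot1_h\Big).$$
Each expectation on the right is a finite linear combination of probabilities of histories. Thus "$P$ is a plan with payoff $z$" is arithmetical in $P$, $z$ and the game. Quantifying over $P$ proves the remaining claims. ∎

Although guards are weak inequalities, together with termination they can enforce a strict one. This will be our only source of sets that are not closed.

**Example 4.** Consider a cycle with two nodes $N_1,N_2$, each preceded by two nodes with guards $v_1\ge0$ and $v_2\ge0$. Let $e_1,e_2$ be the unit vectors. At $N_i$ one may continue along the cycle, whose nodes have reward $0$, or move to a terminal with reward $e_i$ or $e_i-2e_{3-i}$. We start at the guards before $N_1$. We claim that $v_1+v_2$ ranges exactly over $(0,1]$ as $v$ ranges over the payoffs of terminating plans.

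Clearly $0\le v_1+v_2\le1$. Suppose that the conditional payoff at $N_i$ is $(0,0)$. Its $i$th coordinate is $1$ at both terminals and nonnegative after continuing. Hence the plan continues surely, and its conditional payoff at $N_{3-i}$ is again $(0,0)$. So a plan with $v_1+v_2=0$ never terminates.

Given $u\in(0,1]$, choose the two terminals with probabilities $u(1+u)/2$ and $u(1-u)/2$, respectively, at every visit. The conditional payoff at $N_i$ is then $ue_i$, so this is a terminating plan with $v_1+v_2=u$.

## 4 Two Players

In this section we show that CE is decidable for two players. Fix a guarded graph with node set $V$, rewards in $\mathbb Q^2$ and rational guards. A *guard line* is the boundary of a half-plane $H_n$.

Let $F_n\subseteq K_n$ be the set of payoffs of those plans from $n$ that consist of a single path. Then $p\in F_n$ if and only if there is a vector $g\le p$, each of whose entries is a guard constant or $-\infty$, such that $p$ is the payoff of a path from $n$ all of whose guards are satisfied by $g$. By the Fact, applied to the reachable strongly connected components, $F_n$ is a finite union of polytopes.

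Let $\overline K_n$ be the closure of $K_n$, and put $D_n=\operatorname{conv}\bigcup_{n\to m}\overline K_m$. From (1) we obtain
$$D_n\cap\operatorname{int}H_n\ \subseteq\ \overline K_n\ \subseteq\ D_n\cap H_n.\tag{2}$$

For $p\in\overline K_n$, let $R=R(n,p)$ be the set of nodes reachable from $n$ along paths all of whose nodes $m$ satisfy $p\in\overline K_m$. Let $X=X(n,p)$ be the union of the sets $F_m$ for $m\in R$ and of the sets $\overline K_t$ for the successors $t\notin R$ of nodes in $R$. This set is compact.

If $p\in X$, then $p\in F_m$ for some $m\in R$. Since $p$ satisfies the guards along a path from $n$ to $m$, we have
$$p\in X(n,p)\implies p\in F_n.\tag{3}$$

Now take any plan from $n$, and stop the martingale $v(h)$ when the path first leaves $R$. *The stopped martingale converges almost surely to a point of $X$.* This is clear on paths that leave $R$. On almost every other path $\pi$, it converges to $\phi(\pi)$ by Lévy's theorem. Then $\phi(\pi)$ satisfies the guard of every node visited infinitely often, so a suffix of $\pi$ shows that $\phi(\pi)\in F_m$ for some $m\in R$. Taking expectations and closures, we conclude that $\overline K_n\subseteq\operatorname{conv}X$.

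**Lemma 5.** *Every extreme point of $\overline K_n$ belongs to $F_n$ or lies on a guard line. In particular, $\overline K_n$ is a polygon, possibly degenerate or empty.*

*Proof.* Let $p$ be an extreme point that lies on no guard line, and let $\Gamma$ be the convex cone generated by $\overline K_n-p$. Then $0$ is an extreme point of $\Gamma$.

For $m\in R$, the sets $\overline K_m$ and $D_m$ coincide near $p$ by (2), so they generate the same cone from $p$. By induction along paths in $R$, it follows that $D_m\subseteq p+\Gamma$ for all $m\in R$. Hence $X\subseteq p+\Gamma$. Since $p\in\operatorname{conv}X$, we get $p\in X$, and so $p\in F_n$ by (3).

An extreme point in $F_n$ is a vertex of the polygon $\operatorname{conv}F_n$, and each guard line contains at most two extreme points. So there are finitely many. ∎

A *corner* of a polygon $D$ is a vertex of $D-\mathbb R^2_{\ge0}$. Every point of $D$ is dominated by a convex combination of two corners. Every corner of $D_m$ is a corner of $\overline K_t$ for some successor $t$ of $m$. The following lemma, proved in the appendix, takes the place of discounting.

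**Lemma 6.** *If $p\in\overline K_n\setminus F_n$, then there is $m\in R(n,p)$ such that $p$ is not a corner of $D_m$.*

**Theorem 7.** *CE is in PSPACE for two-player games.*

*Proof.* We compute the guarded graph of the game. A *certificate* is a finite set of pairs $(n,p)\in V\times\mathbb R^2$, each of which satisfies one of the following conditions.

(a) $p\in F_n$.

(b) There is a simple path from $n$ to a node $m$ all of whose guards are satisfied by $p$. Moreover, the certificate contains pairs $(t,p')$ and $(t',p'')$ such that $t,t'$ are successors of $m$, both $p'$ and $p''$ differ from $p$, and some convex combination of $p'$ and $p''$ dominates $p$.

We claim that $K_{s_0}$ contains a vector $\ge x$ if and only if some certificate with at most $6|V|^2+2$ pairs contains pairs $(s_0,p),(s_0,p')$ such that a convex combination of $p$ and $p'$ dominates $x$.

Given a certificate and one of its pairs, generate a path as follows. At a pair of type (a), follow a single-path plan with payoff $p$. At a pair of type (b), walk to $m$ and draw one of the two new pairs with the given weights.

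The successive vectors $p$ form a submartingale in each coordinate and take finitely many values, so they are almost surely eventually constant. As the vector changes in each step of type (b), a pair of type (a) is reached almost surely. Hence the expected payoff, conditioned on the draws made so far, is at least the current vector $p$ and satisfies the current guard. This remains true if we condition on the path alone. We thus obtain a plan whose payoff dominates the initial vector. Mixing two such plans proves one direction of the claim.

Conversely, suppose that $K_{s_0}$ contains a vector $\ge x$. Take two corners of $\overline K_{s_0}$ of which a convex combination dominates $x$. Add all pairs $(n,p)$ such that $p$ is a corner of $\overline K_n$ outside $F_n$. By Lemma 5, there are at most $2|V|^2$ of these. For each of them, Lemma 6 provides $m\in R(n,p)$ such that $p\in D_m$ is not a corner. So $p$ is dominated by a convex combination of two corners of $D_m$, both different from $p$. Adding the two corresponding pairs in each case yields a certificate of the required size.

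The algorithm guesses the discrete data of a certificate, including a vector $g$ and a strongly connected component for each pair of type (a). By the Fact, the remaining conditions form an existential sentence over the reals of polynomial size. Such sentences can be decided in polynomial space [6], and NPSPACE equals PSPACE. ∎

## 5 Three Players

In this section we show that CE is not recursively enumerable for three players. We reduce from the non-halting problem for deterministic two-counter machines [15]. Such a machine $\mathcal M$ has transitions labelled $\operatorname{inc}(j)$, $\operatorname{dec}(j)$ or $\operatorname{zero}(j)$, where $j\in\{1,2\}$. A decrement is enabled if counter $j$ is positive, and a zero test if it is zero. The machine starts in a state $q_0$ with both counters zero.

Let $b_1=101/100$ and $b_2=103/102$. These numbers are multiplicatively independent. We encode counter values $i_1,i_2$ by $x=b_1^{-i_1}b_2^{-i_2}$, and we represent $x$ by the payoff $(\varepsilon x,-\varepsilon x^2,0)$. Here $\varepsilon\le1/10$ is a positive rational constant, fixed below. For nonempty $J\subseteq\{1,2\}$, let $X_J$ be the set of codes in which all counters outside $J$ are zero.

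### The guarded graph

We use *locations* on three levels. Level 0 consists of the states of $\mathcal M$. Level 1 consists of a test location $T_J$ for each $J$ and a location $\mathrm{acc}$. Level 2 consists of a location $\mathrm{nil}$.

A *rule* $(q,\lambda,q',q'')$ says that at $q$ one may multiply $x$ by $\lambda$ and pass the result to $q'$ and $q''$. A transition of $\mathcal M$ from $q$ to $q'$ gives the rule

- $(q,1/b_j,q',T_{\{1,2\}})$ if its label is $\operatorname{inc}(j)$,
- $(q,b_j,q',T_{\{1,2\}})$ if its label is $\operatorname{dec}(j)$,
- $(q,1,q',T_{\{3-j\}})$ if its label is $\operatorname{zero}(j)$.

The rules of $T_J$ are $(T_J,1,\mathrm{acc},\mathrm{nil})$ and $(T_J,b_j,T_J,\mathrm{nil})$ for $j\in J$. In every rule, $q'$ is on the level of $q$, and $q''$ is on the next level.

Let $d=(-12,-12,2)$. *All terminal rewards, guards and payoffs on level $e$ are written relative to the origin $e\cdot d$.* Nonterminal nodes have actual reward $0$. The locations $\mathrm{acc}$ and $\mathrm{nil}$ are terminals with rewards $(\varepsilon,-\varepsilon,0)$ and $(0,0,0)$. Every other location is a node with guard $v_3\ge0$, followed by a *choice node* that leads to the gadgets of its rules.

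For a rule with factor $\lambda$, put $(\theta_1,\theta_2)=(\lambda,\lambda^2)$ on level 0 and $(\theta_1,\theta_2)=(\lambda/2,\lambda^2/2)$ on level 1. Then $1/2\le\theta_j\le1.03$. Define
$$w_j=9\theta_j-6,\qquad c_j=\frac{9\theta_j-12}{2-\theta_j}.$$
The number $c_j$ is strictly increasing in $\theta_j$ and lies in $[-5,-2.8]$. Moreover,
$$w_j-c_j=\tfrac12\theta_j(9-c_j),\tag{4}$$
so $c_j\le w_j\le9$. Let $(j_1,j_2)=(2,1)$ if $\lambda\ge1$, and $(j_1,j_2)=(1,2)$ otherwise. The gadget of the rule is the following chain of nodes, on the level of $q$.

1. Choose between stopping with reward $(9,9,-1)$ and going on.
2. Guard $v_{j_1}\ge c_{j_1}$.
3. Choose between going on and stopping with reward $w_{j_1}$ for player $j_1$, reward $9$ for player $j_2$ and reward $-1$ for player 3.
4. Guard $v_{j_2}\ge c_{j_2}$.
5. Choose between stopping with reward $(w_1,w_2,-1)$ and going on.
6. Guard $v_3\ge1$.
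7. Choose between $q'$ and $q''$.

Finally, we give each nonterminal node one more terminal successor, called a *failure*. For a node with guard $v_i\ge c$, its reward is $c$ for player $i$ and $-20$ for the others. For a choice node, its reward is $-20$ for everybody.

**Lemma 8.** *Let $\varepsilon$ be small enough, independently of $\mathcal M$. If $\mathcal M$ does not halt, there is a plan from $q_0$ with payoff $(\varepsilon,-\varepsilon,0)$ that avoids all failures. After each move of this plan from a choice node, all conditional payoffs exceed $-20$, relative to the level of that node.*

*Proof.* The plan maintains a number $x$, initially $1$. On level 0, this is the code of the current counter values, and the plan selects the rule for the next transition of $\mathcal M$. At $T_J$ we have $x\in X_J$. The plan selects the rule leading to $\mathrm{acc}$ if $x=1$, and otherwise a rule with factor $b_j$ such that $b_jx\in X_J$. On leaving a gadget, it replaces $x$ by $\lambda x$.

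Put $z=(\varepsilon x,-\varepsilon x^2)$. Within a gadget, the plan reaches the guard of player $j\in\{1,2\}$ with probability
$$M_j=\frac{9-z_j}{9-c_j}.$$
It reaches node 6 with probability $1/2$, and it chooses uniformly at node 7.

This requires $1\ge M_{j_1}\ge M_{j_2}\ge1/2$. The outer inequalities follow from the bounds on $c_j$. If $\lambda\ge1$, the middle one follows from $c_2\ge c_1$ and $z_2\le z_1$. If $\lambda<1$, then $c_1>c_2$, so it holds for small $\varepsilon$. Only two factors $\lambda<1$ occur, so $\varepsilon$ does not depend on $\mathcal M$.

We claim that the conditional payoff at a location other than $\mathrm{nil}$ is $(z_1,z_2,0)$. These vectors are bounded, and each gadget stops with probability at least $1/2$. It therefore suffices to verify the claim for $q$, assuming it for $q'$ and $q''$.

On either level, the conditional payoff at node 6 is then $(\theta_1z_1-6,\theta_2z_2-6,1)$. So the guard of that node holds, and player 3 has payoff $0$ at $q$. By (4), the paths that reach the guard of player $j\in\{1,2\}$ contribute
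$$w_j(M_j-\tfrac12)+\tfrac12(\theta_jz_j-6)=w_jM_j-\tfrac12\theta_j(9-z_j)=c_jM_j$$
to her payoff. Hence her guard holds, and her payoff at $q$ is $9(1-M_j)+c_jM_j=z_j$. All the conditional payoffs within a gadget and at its exits are at least $-12-\varepsilon$. ∎

For the converse, we bound the sets $K_q$ by linear inequalities. For $\alpha\in\mathbb R^2_{\ge0}$ and $v\in\mathbb R^3$, write $|\alpha|=\alpha_1+\alpha_2$ and $\alpha\cdot v=\alpha_1v_1+\alpha_2v_2$. For a location $q$, define
$$f_q(\alpha)=\max\Big(0,\ \sup_{v\in K_q}\big(\alpha\cdot v+7|\alpha|v_3\big)\Big).$$
Note that $v_3\ge0$ for all $v\in K_q$.

**Lemma 9.** *Let $q$ be a nonterminal location and $0\le\gamma\le2|\alpha|$. Suppose that for each rule $(q,\lambda,q',q'')$, with $\alpha'=(\alpha_1/\theta_1,\alpha_2/\theta_2)$, there are numbers $s'\ge f_{q'}(\alpha')$ and $s''\ge f_{q''}(\alpha')$ such that*
$$|s'-s''|\le2|\alpha'|\quad\text{and}\quad s'+s''\le2\gamma.$$
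*Then $f_q(\alpha)\le\gamma$.*

*Proof.* Consider a plan with payoff $v$ from node 1 of the gadget of such a rule. Let $m$ be the probability of reaching node 6, and write the conditional payoff there as $(-6,-6,1)+y$. If $m=0$, put $y=0$. In either case $y_3\ge0$.

Let $\rho=6|\alpha'|+(s'-s'')/2$, which lies between $5|\alpha'|$ and $7|\alpha'|$. The linear function $u\mapsto\alpha'\cdot u+\rho u_3$ is at most $s'$ on $K_{q'}$. Its value at $d$ is $s'-s''$, so it is also at most $s'$ on $d+K_{q''}$. It is nonpositive at the failures of nodes 6 and 7. Hence $\alpha'\cdot y+\rho y_3\le(s'+s'')/2\le\gamma$. Since $2\rho\ge10|\alpha'|\ge9|\alpha|$, we get
$$2\alpha'\cdot y+9|\alpha|y_3\le2\gamma.\tag{5}$$

For $j\in\{1,2\}$, let $M_j$ be the probability of reaching the guard of player $j$, and let $Y_j$ be the contribution of these paths to $v_j$. The guard gives $Y_j\ge c_jM_j$. Paths that reach it but not node 6 give her at most $w_j$. Using (4), we obtain
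$$\tfrac12\theta_j(Y_j-9M_j)\le Y_j-w_jM_j\le m(y_j-9\theta_j).$$
All earlier terminals give her at most $9$, so
$$v_j\le9(1-M_j)+Y_j\le9(1-2m)+2my_j/\theta_j.$$
All terminals before node 6 give player 3 at most $-1$, so $v_3\le\tau:=2m-1+my_3$. Together with (5), these bounds yield
$$\alpha\cdot v+9|\alpha|\tau\le m\big(2\alpha'\cdot y+9|\alpha|y_3\big)\le2m\gamma\le(1+\tau)\gamma.$$
Therefore $\alpha\cdot v+(9|\alpha|-\gamma)v_3\le\gamma$.

This inequality also holds at the failures of $q$ and of its choice node, whose rewards are nonpositive. Hence it holds on $K_q$. There $v_3\ge0$, and since $9|\alpha|-\gamma\ge7|\alpha|$, the lemma follows. ∎

**Lemma 10.** *If some plan from $q_0$ has payoff at least $(\varepsilon,-\varepsilon,0)$, then $\mathcal M$ does not halt.*

*Proof.* Write $\alpha^\lambda=(\alpha_1/\lambda,\alpha_2/\lambda^2)$. The function $\alpha\cdot v+7|\alpha|v_3$ is at most $2|\alpha|$ at each terminal, relative to the level of that terminal. It equals $2|\alpha|$ at $d$. It is nonpositive at $0$ and $-d$, which are the relative payoffs of nonterminating paths on levels 0 and 1.

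*Level 1.* By these observations, $f_q(\alpha)\le2|\alpha|$ on level 1. We may thus apply Lemma 9 with $\alpha'=2\alpha^\lambda$, $s'=f_{q'}(\alpha')$ and $s''=0$, and obtain
$$f_{T_J}(\alpha)\le\max\Big(f_{\mathrm{acc}}(\alpha),\ \max_{j\in J}f_{T_J}(\alpha^{b_j})\Big).$$
When this inequality is iterated, the last term tends to $0$. Hence
$$f_{T_J}(\alpha)\le\varepsilon\sup_{x\in X_J\cup\{0\}}(\alpha_1x-\alpha_2x^2)\le\varepsilon|\alpha|.\tag{6}$$

*Level 0.* A path from level 0 either stays on that level or enters a test location. So (6) gives $f_q(\alpha)\le(2+\varepsilon)|\alpha|$ on level 0. Lemma 9 with $s'=(2+\varepsilon)|\alpha'|$ and $s''=\varepsilon|\alpha'|$ improves this to $f_q(\alpha)\le\frac32|\alpha|$, because $|\alpha'|\le1.03|\alpha|$ on this level. Now the lemma applies to $s'=f_{q'}(\alpha')$ and $s''=f_{q''}(\alpha')$ themselves, and gives
$$f_q(\alpha)\le\max_{(q,\lambda,q',q'')}\tfrac12\big(f_{q'}(\alpha^\lambda)+f_{q''}(\alpha^\lambda)\big).\tag{7}$$
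If $q$ has no rule, the maximum is taken to be $0$.

*Tangents of the parabola.* For $\xi>0$, put $g_q(\xi)=f_q(2\xi,1)/\varepsilon-\xi^2$. By (6), $g_{T_J}(\xi)$ is at most minus the squared distance from $\xi$ to the closed set $X_J\cup\{0\}$. So $g_{T_J}(\xi)\le0$, with equality only if $\xi\in X_J$.

If a state $q$ of $\mathcal M$ has no rule, then $g_q(\xi)=-\xi^2<0$. Otherwise, (7) provides for each $\xi$ a rule with
$$2\lambda^2g_q(\xi)\le g_{q'}(\lambda\xi)+g_{q''}(\lambda\xi).\tag{8}$$
The supremum of $g_q(\xi)$ over all $\xi$ and all $q$ on level 0 is finite, as $f_q(2\xi,1)$ grows at most linearly. Since $2\lambda^2>1.9$ and $g_{q''}\le0$, inequality (8) shows that this supremum is not positive.

The hypothesis gives $g_{q_0}(1)\ge0$, so $g_{q_0}(1)=0$. Suppose that $g_q(x)=0$ for a configuration with state $q$ and code $x$. By (8), some rule satisfies $g_{q'}(\lambda x)=g_{q''}(\lambda x)=0$. Here $q''=T_J$ for some $J$, so $\lambda x\in X_J$. By multiplicative independence, the corresponding transition is enabled, and $\lambda x$ is the code of the next configuration. By induction, the computation is infinite. ∎

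**Theorem 11.** *CE is not recursively enumerable, even for three-player terminal-reward games. The same holds if only public, or only normal-form, correlated equilibria are allowed.*

*Proof.* We turn the guarded graph into a game. A node with a guard on $v_i$ is controlled by player $i$. A choice node with $k\ge1$ successors other than its failure is replaced by a protocol. The three players announce an element of $\mathbb Z_k$ in turn, and then each in turn may veto. A veto leads to the failure. Otherwise the sum of the announcements selects the successor. If $k=0$, the play moves to the failure.

At a guard $v_i\ge c$, player $i$ can secure $c$. By Proposition 2, forgetting the announcements turns the outcome of any correlated equilibrium into a plan. By Lemma 10, an equilibrium with payoff at least $(\varepsilon,-\varepsilon,0)$ exists only if $\mathcal M$ does not halt.

Now suppose that $\mathcal M$ does not halt, and take the plan of Lemma 8. Independently for each path $h$ of positive probability that ends in a choice node, the device draws a successor $o_h$ according to the plan. It then draws a uniform triple $(a^1_h,a^2_h,a^3_h)$ with sum $o_h$. Before the play, player $i$ is told all the numbers $a^i_h$ and $a^{i+1}_h$, with indices modulo 3. She announces $a^i_h$, vetoes exactly if player $i+1$ makes a wrong announcement, and goes on at all her guards.

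Consider the first departure of a single player from this profile. A wrong announcement or a veto gives her $-20$, which is less than she expects from obeying, even if she knows $o_h$. Leaving at a guard gives her its constant. Her signal is independent of the family $(o_h)$, so at that moment her expectation from obeying is the conditional payoff of the plan, which is at least that constant.

We thus have a normal-form correlated equilibrium with payoff $(\varepsilon,-\varepsilon,0)$. Proposition 2 provides a public one with the same outcome. ∎

## 6 Arbitrarily Many Players

In this section we prove the converse of Proposition 3. We first construct guarded graphs and turn them into games at the end.

A *realiser* is a guarded graph with an initial node in which only terminals have nonzero rewards, and each guarded node is nonterminal and has a single successor. Its coordinates are divided into $k$ *outputs* and any number of *auxiliary* coordinates, and guards refer only to the latter. It *realises* the set of expected outputs of its terminating plans. A set is *realisable* if it has a realiser. All the constructions below are effective and produce rational rewards and guards from rational data, unless we say otherwise.

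We also allow guards of the form $v_i=c$. Such a guard abbreviates two consecutive guards $v_i\ge c$ and $v_{i'}\ge-c$, where $i'$ is a new auxiliary coordinate whose rewards are the negatives of those of $i$.

**Lemma 12.** *Polytopes and the interval $(0,1]$ are realisable. Affine images and products of realisable sets are realisable. Every realisable set has a realiser in which all terminating plans have expected payoff $0$ in all auxiliary coordinates.*

*Proof.* For a polytope, use one node that leads to a terminal for each vertex. For $(0,1]$, use Example 4 with the output $v_1+v_2$. For an affine image, apply the map to the outputs at the terminals. For a product, replace each terminal of the first realiser by a copy of the second, and concatenate the reward vectors. The guards of the two parts then refer to disjoint coordinates, and each of these is determined by its own part of the path.

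For the last claim, let the auxiliary rewards lie in a cube $[-B,B]^m$. Double all outputs. Add a new initial node that leads to the old one and to new terminals, one for each vertex of the cube, with output $0$ and with that vertex as auxiliary reward. Add an auxiliary coordinate that equals $1$ at the old terminals and $-1$ at the new ones. Finally, put guards $v_i=0$ for all auxiliary coordinates at the very beginning.

A terminating plan now enters the old graph with probability $1/2$, so its output lies in the given set. Conversely, the auxiliary payoff of any terminating plan of the old graph can be cancelled by a lottery over the new terminals. ∎

### Convex automata

A *convex automaton* of dimension $\ell$ is a finite directed multigraph without dead ends and with an initial state, in which each transition $t$ carries a bounded convex set $R_t\subseteq\mathbb R^\ell\times\mathbb R^\ell$. We think of $R_t$ as relating the contents of $\ell$ registers before and after the transition.

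A *run* consists of a probability measure $\mu$ on the infinite paths from the initial state and, for each nonempty finite path $h$ of positive probability, a pair $(x(h),y(h))\in R_t$, where $t$ is the last transition of $h$. We require that
$$y(h)=\sum_t\mu(t\mid h)\,x(ht).\tag{9}$$
So the registers need only be handed over correctly *on average*. The *value* of the run is $\sum_t\mu(t)\,x(t)$, where $t$ ranges over the possible first transitions.

**Lemma 13.** *If all the sets $R_t$ are realisable, then so is the set of values of the runs of the automaton.*

*Proof.* The realiser proceeds in stages $n=0,1,\dots$. Its nodes record the state of the automaton, the parity of $n$, and whether $n=0$. It has new auxiliary coordinates $D\in\mathbb R$ and $A^0,A^1\in\mathbb R^\ell$, with superscripts read modulo 2.

In stage $n$, a transition $t$ is chosen. Then come the guards $D=(-1)^n$ and $A^n=0$. After them, one either proceeds to stage $n+1$ or enters a *side branch*, which is a copy of the realiser of $R_t$. In this copy, a terminal with former output $(x,y)$ has the rewards
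$$D=3(-1)^n,\qquad A^n=y,\qquad A^{n+1}=-2x.$$
Its new output is $2x$ if $n=0$, and $0$ otherwise. Its old auxiliary rewards are unchanged. Different side branches may share their old auxiliary coordinates, since these are only guarded inside the branches.

Consider a terminating plan, and condition it on the transitions $h$ chosen up to and including stage $n$. Let $p$ be the probability of entering the side branch. The guards on $D$ in this stage and the next give $1=3p-(1-p)$, so $p=1/2$.

The choices of transitions thus define a measure $\mu$ on infinite paths. Let $(x(h),y(h))$ be the expected former output in the side branch after $h$. This pair lies in $R_t$. The guards on $A^n$ in stages $n$ and $n+2$ give
$$0=\tfrac12y(h)+\tfrac14\sum_{t'}\mu(t'\mid h)\big(-2x(ht')\big)+\tfrac14\cdot0,$$
which is (9). So we have a run, and its value is the expected output of the plan.

Conversely, given a run, choose transitions according to $\mu$ and enter each side branch with probability $1/2$. In the side branch after $h$, follow a terminating plan with former output $(x(h),y(h))$. At the guards of stage $n$, the conditional expectation of $D$ is
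$$3(-1)^n\sum_{l\ge0}(-1)^l2^{-l-1}=(-1)^n.$$
That of $A^n$ is $0$, because by (9) the contributions of stages $n+2l$ and $n+2l+1$ cancel for every $l$. We obtain a terminating plan whose output is the value of the run. ∎

Our first application of the lemma concerns stacks. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$\operatorname{code}(\omega)=(r,r^2),\qquad\text{where } r=\sum_{n\ge0}2\omega_n3^{-n-1}.$$
For a bit $b$, we have $\operatorname{code}(b\omega)=U_b(\operatorname{code}(\omega))$, where
$$U_b(z_1,z_2)=\Big(\frac{z_1+2b}3,\ \frac{z_2+4bz_1+4b}9\Big).$$
The affine map $U_b$ is injective, maps $[0,1]^2$ into itself, and is a contraction in the maximum norm.

Let $\Lambda$ be the set of expectations of $\operatorname{code}$ under probability measures on $\{0,1\}^{\mathbb N}$. It contains all codes, it is mapped into itself by $U_0$ and $U_1$, and it lies in $\{z\in[0,1]^2:z_2\ge z_1^2\}$.

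*The set $\Lambda$ is realisable.* To see this, take the automaton with one state and transitions $b\in\{0,1\}$, where $R_b=\{(U_bz,z):z\in[0,1]^2\}$. By (9), the value of a run is the expectation of $U_{b_0}\cdots U_{b_n}\,y(b_0\dots b_n)$ for every $n$. By contraction, it equals $\int\operatorname{code}\,d\mu$. Conversely, every measure $\mu$ gives a run if we let $y(h)$ be the conditional expectation of the code of the remaining bits.

The next lemma explains why a dense set of good computations is enough.

**Lemma 14.** *Let $\mu$ be a Borel probability measure with full support on a compact metric space $Z$, let $o\colon Z\to\mathbb R^k$ be continuous, and let $Z'\subseteq Z$ be dense. Then $\int o\,d\mu\in\operatorname{conv}o(Z')$.*

*Proof.* The integral $p$ lies in the closure of $Q=\operatorname{conv}o(Z')$. If $p\notin Q$, then $p$ is on the relative boundary of $Q$. So there is an affine function $a$ with $a(p)=0$ that is nonnegative on $Q$ and not identically zero there. The continuous function $a\circ o$ is then nonnegative on $Z$ and positive somewhere. As $\mu$ has full support, $a(p)=\int a\circ o\,d\mu>0$, a contradiction. ∎

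**Proposition 15.** *Every bounded convex analytic set $C\subseteq\mathbb R^k$ has a realiser with $O(k)$ auxiliary coordinates. If $C$ is $\Sigma^1_1$, the realiser can be chosen rational.*

*Proof.* After a rational affine change of coordinates, we may assume that $C\subseteq[0,1]^k$. Let $C$ be $\Sigma^1_1$ relative to an oracle $\Omega\in\{0,1\}^{\mathbb N}$. If $C$ is $\Sigma^1_1$, we take $\Omega=0^\omega$.

*A machine for $C$.* Let $\Sigma=\{0,1\}^k\times\{0,1\}$. For $w=(\delta_0,e_0)(\delta_1,e_1)\dots\in\Sigma^\omega$, put $o(w)=\sum_n2^{-n-1}\delta_n$. Choose a tree $T$, decidable in $\Omega$, that represents the set of digit sequences $\delta$ with $\sum_n2^{-n-1}\delta_n\in C$ as in Section 2.

Let $L\subseteq\Sigma^*$ consist of the words whose second components spell $0^{f_0}1\cdots0^{f_{n-1}}1$ for some numbers with $(\delta_0\dots\delta_{n-1},f_0\dots f_{n-1})\in T$. Then $L$ is decidable in $\Omega$, and
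$$C=\{o(w):w\text{ has infinitely many prefixes in }L\}.\tag{10}$$

Consider machines with a finite control and three stacks, each of which holds an infinite sequence of bits. Initially the stacks hold $0^\omega$, $0^\omega$ and $\Omega$. A transition may push a given bit on a stack, or pop a given bit, in which case it is enabled only if that bit is on top. It may also *read* a letter of $\Sigma$, and it may be *marked*.

Two stacks simulate a Turing tape, and the third supplies the bits of the oracle. So there is such a machine that repeats the following forever: it reads a nondeterministically chosen letter, decides whether the word read so far is in $L$, and takes a marked transition if so. Every infinite computation reads an infinite word, and every infinite word is read by some computation. We may assume that the control graph has no dead ends and that all paths start with a transition $\mathrm{init}$, which does nothing and is never repeated.

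Call a computation *live* if it contains infinitely many marked transitions. We regard $o$ as a function of infinite computations. It is continuous, and by (10) it maps the live computations onto $C$.

*The automaton.* We turn the control graph into a convex automaton. Each $R_t$ is a product of the following sets of pairs (before, after).

- Each stack has two registers. The set is $\{(z,U_bz):z\in\Lambda\}$ if $t$ pushes $b$ on this stack, $\{(U_bz,z):z\in\Lambda\}$ if $t$ pops $b$ from it, and $\{(z,z):z\in\Lambda\}$ otherwise. For $t=\mathrm{init}$, it is instead the single pair in which both entries are the code of the initial content.
- There are $k$ *output registers*. The set is $\{((y+\delta)/2,y):y\in[0,1]^k\}$ if $t$ reads a letter $(\delta,e)$, and $\{(y,y):y\in[0,1]^k\}$ otherwise.
- There is one *progress register*. The set is $\{1\}\times[0,1]$ if $t$ is marked, and $\{(u/2,u):0<u\le1\}$ otherwise.

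By Lemmas 12 and 13, the set of values of runs is realisable, and so is its projection $C'$ onto the output registers. This takes $O(k)$ auxiliary coordinates. The only data that may be irrational come from $\operatorname{code}(\Omega)$. It remains to prove that $C'=C$.

*The inclusion $C\subseteq C'$.* Given $p\in C$, let $\mu$ be concentrated on a live computation that $o$ maps to $p$. Before each transition, let the stack registers hold the codes of the stacks. Let the output registers hold $o(w)$, where $w$ is the word that remains to be read. Let the progress register hold $2^{-l}$, where $l$ is the number of unmarked transitions before the next marked one. This is a run, and the output part of its value is $p$.

*The inclusion $C'\subseteq C$.* Take any run, and let $Z$ be the support of $\mu$. We establish three properties.

First, *every path in $Z$ is a computation.* We show by induction that each finite path $h$ of positive probability is a partial computation, and that $y(h)$ holds the codes of its final stacks. This is true for $h=\mathrm{init}$.

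For the induction step, fix a stack. By (9), its code is the average of the corresponding parts of the vectors $x(ht)$. These parts lie in $\Lambda$, hence in $\{z_2\ge z_1^2\}$, and the code is an extreme point of the latter set. So each of them *equals* the code. If $t$ pops $b$, the first coordinate of the code therefore lies in $[2b/3,(2b+1)/3]$, which means that $b$ is on top. In all cases, using the injectivity of $U_b$ for a pop, $y(ht)$ holds the code of the updated stack.

Second, *the output part of the value is $\int o\,d\mu$.* If the finite path $h$ reads the digits $\delta_0,\dots,\delta_{N-1}$, put
$$W(h)=\sum_{n<N}2^{-n-1}\delta_n+2^{-N}y_{\mathrm{out}}(h).$$
By (9), $W$ is a bounded martingale, and $W(\mathrm{init})$ is the output part of the value. Every path in $Z$ reads infinitely many letters, so $W$ converges to $o$.

Third, *the live computations are dense in $Z$.* Let $h$ have positive probability. The progress register is positive in every vector $x(ht)$, and hence in $y(h)$. Suppose that no marked transition could follow $h$ with positive probability. Applying (9) $l$ times would then bound this register of $y(h)$ by $2^{-l}$, for every $l$, which is impossible. So $h$ has an extension of positive probability that ends in a new marked transition. Repeating this step extends $h$ to a live computation in $Z$.

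By Lemma 14, the output part of the value is a convex combination of images of live computations. It lies in $C$ because $C$ is convex. ∎

We can now prove our main theorem.

**Theorem 16.** *For $C\subseteq\mathbb R^k$, the following are equivalent.*

1. *$C$ is nonempty, bounded, convex and analytic.*
2. *$C$ is the projection onto $k$ players of the set of correlated equilibrium payoffs of a turn-based limit-average game.*
3. *There is a turn-based terminal-reward game with $O(k)$ players whose sets of Nash, correlated and coarse correlated equilibrium payoffs all equal $\{1\}\times C\times\{(0,\dots,0)\}$.*

*The equivalence also holds for rational games if condition 1 is replaced by: $C$ is bounded, convex and $\Sigma^1_1$, and contains a rational point.*

*Proof.* The implication $3\Rightarrow2$ is trivial, and $2\Rightarrow1$ follows from Proposition 3.

For $1\Rightarrow3$, take a realiser of $C$ in which all auxiliary payoffs are $0$, using Proposition 15 and Lemma 12. Fix $p\in C$, rational in the rational case. The game has one player for each coordinate of the realiser and an additional player 0, who receives $1$ at each terminal of the realiser.

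A node with guard $v_i\ge c$ is controlled by player $i$. There she may go on, or *quit* to a new terminal with reward $c$ for her and $0$ for everybody else. All other nodes are controlled by player 0. At a new initial state, player 0 chooses between entering the realiser and an *outside option*, which is a terminal with reward $(1,p,0,\dots,0)$.

Given a terminating plan, let player 0 enter the realiser and follow the plan, and let nobody quit. Player 0 receives her maximal reward. Any other player can affect the play only by quitting. This replaces her conditional payoff by the constant of a guard and so does not increase it. Hence each point of $\{1\}\times C\times\{(0,\dots,0)\}$ is a Nash equilibrium payoff.

Now take a coarse correlated equilibrium. The outside option gives player 0 payoff $1$, so she must receive $1$ almost surely. Thus, for almost every profile, the play reaches a terminal and nobody quits along it.

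Let $h$ be a history that ends at a guard $v_i\ge c$, and consider the strategy of player $i$ that quits at $h$ and nowhere else. For almost every profile, substituting this strategy leaves the play unchanged unless it passes through $h$, in which case she receives $c$. As she does not gain,
$$\mathrm E(\phi_i\cdot1_h)\ge c\cdot\Pr(h).$$
So, if the realiser is entered with positive probability, the outcome conditioned on this event is a terminating plan. The equilibrium payoff is therefore a convex combination of points of $\{1\}\times C\times\{(0,\dots,0)\}$, and belongs to this set. ∎

**Corollary 17.** *There is a rational turn-based terminal-reward game whose set of correlated equilibrium payoffs is not Borel.*

*Proof.* Let $B$ be a $\Sigma^1_1$ subset of the unit circle that is not Borel. The union of $B$ and the open unit disc is bounded, convex and $\Sigma^1_1$, contains the origin, and is not Borel. Apply item 3 of Theorem 16. ∎

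**Corollary 18.** *CE is $\Sigma^1_1$-complete, even for one fixed terminal-reward game. For this game, the same holds for every solution concept that includes the Nash equilibria and is included in the coarse correlated equilibria.*

*Proof.* Membership is part of Proposition 3. Let $A\subseteq\mathbb N$ be $\Sigma^1_1$-complete, put $p_n=(2^{-n},-4^{-n})$, and let $C$ be the convex hull of the origin and the points $p_n$ with $n\in A$. This set is $\Sigma^1_1$.

On the parabola $v_2=-v_1^2$, the function $2^{1-n}v_1+v_2$ attains its maximum only at $p_n$. Hence $C$ contains a vector $\ge p_n$ if and only if $n\in A$. Take the game for $C$ from item 3 of Theorem 16 and the thresholds $(1,p_n,0,\dots,0)$. ∎

In a *concurrent* game [20], the players choose actions simultaneously, the action profile determines the next state, and histories record the actions. Our definitions of equilibria carry over, but equilibria may fail to exist.

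**Corollary 19.** *For a suitable fixed number of players, it is $\Sigma^1_1$-hard to decide whether a concurrent terminal-reward game has a correlated equilibrium. The same holds for every solution concept between Nash and coarse correlated equilibrium.*

*Proof.* Given a primitive recursive tree, let $C=\{0\}\subseteq\mathbb R$ if it has an infinite branch, and $C=\emptyset$ otherwise. The proof of Proposition 15 computes a realiser of $C$ with a fixed number of coordinates. Build the game of Theorem 16 from it, but replace the outside option by the hide-or-run game used in [20].

In that game, player 0 and a new player repeatedly choose between actions $a$ and $b$ until somebody chooses $b$. If exactly one of them does, their rewards are $(1,-1)$. If both do, their rewards are $(-1,1)$. All other new rewards are $0$.

If $C\ne\emptyset$, a terminating plan gives a Nash equilibrium as before.

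Conversely, take a coarse correlated equilibrium. By choosing the outside option and playing $b$ with probability $\eta>0$ in each round, player 0 secures $1-2\eta$. So she receives $1$ almost surely, and the new player receives $-1$ on almost every play that takes the outside option.

Let the new player switch to a strategy that gives positive probability to playing her first $b$ in any given round, and also to never playing $b$. In hide-or-run, this earns more than $-1$ against each pure strategy of player 0. As she cannot gain, the outside option has probability $0$. The outcome is then a terminating plan, as in the proof of Theorem 16, so $C\ne\emptyset$. ∎

## 7 Conclusion

We have characterised, up to auxiliary players, the sets of correlated equilibrium payoffs of turn-based limit-average games, and we have shown that the associated threshold problem is $\Sigma^1_1$-complete. The undecidability found by Ummels and Wojtczak thus does not depend on the nonconvexity of Nash equilibria. Linear participation constraints suffice to produce it, and they do so with three players but not with two.

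Several questions remain open. We do not know the degree of CE for three players, nor the least number of players for which it is $\Sigma^1_1$-complete. For two players, we do not know the exact complexity, and our algorithm covers neither upper bounds on the payoffs nor normal-form or coarse correlated equilibria.

## Appendix

We prove the remaining lemma of Section 4, using the notation introduced there.

**Lemma 6.** *If $p\in\overline K_n\setminus F_n$, then there is $m\in R(n,p)$ such that $p$ is not a corner of $D_m$.*

*Proof.* Suppose that $p$ is a corner of $D_m$ for every $m\in R$. We shall separate $p$ strictly from $K_n$.

For $m\in R$, the numbers $\alpha\in[0,1]$ such that $(\alpha,1-\alpha)\cdot(v-p)\le0$ for all $v\in D_m$ form an interval $[l_m,u_m]$. It has positive length, because $p$ is a corner and $D_m$ is a polygon by Lemma 5. Choose $\eta>0$ smaller than half of each of these lengths, and put
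$$N_m=\{t(\alpha,1-\alpha):t\ge1,\ l_m+\eta\le\alpha\le u_m-\eta\}.$$
The directions of these vectors form a compact subset of the interior of the normal cone of $D_m$ at $p$. Hence there is $\kappa>0$ such that
$$a\cdot(v-p)\le-\kappa\|v-p\|\qquad\text{for all }m\in R,\ a\in N_m,\ v\in D_m.\tag{11}$$

*Claim.* If $m\to m'$ is an edge within $R$ and $a\in N_m$, then there is $a'\in N_{m'}$ with $a\cdot(v-p)\le a'\cdot(v-p)$ for all $v\in H_{m'}$.

If $p\in\operatorname{int}H_{m'}$, then by (2) the set $D_{m'}$ coincides near $p$ with $\overline K_{m'}\subseteq D_m$. So $[l_m,u_m]\subseteq[l_{m'},u_{m'}]$, and we can take $a'=a$.

Otherwise, we may assume by symmetry that $H_{m'}=\{v:v_1\ge p_1\}$. We show that $u_m\le u_{m'}$. If not, there is $v\in D_{m'}$ such that $w=v-p$ satisfies
$$u_mw_1+(1-u_m)w_2>0\ge u_{m'}w_1+(1-u_{m'})w_2.$$
This forces $w_1>w_2$, and hence $w_1>0$. By (2), we have $v\in\overline K_{m'}\subseteq D_m$, which contradicts the definition of $u_m$.

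So the parameter $\alpha$ of $a$ is at most $u_{m'}-\eta$. Adding a suitable nonnegative multiple of $(1,0)$ to $a$ therefore gives a vector $a'\in N_{m'}$. Since $v_1\ge p_1$ on $H_{m'}$, this proves the claim.

Fix $a_0\in N_n$, and take any plan from $n$. Starting with $a_0$, use the claim to assign a weight vector to each finite path within $R$. When the path leaves $R$, keep the last weight vector and stop. Let $a_l$ be the weight vector and $v_l$ the stopped martingale of conditional payoffs after $l$ steps.

By the claim and the guards, $\mathrm E\big(a_l\cdot(v_l-p)\big)$ is nondecreasing in $l$. At all times, $a_l\in N_m$ and $v_l\in D_m$, where $m$ is the last node of $R$ visited. So (11) gives
$$a_0\cdot(v_0-p)\le-\kappa\,\mathrm E\|v_l-p\|.$$
The bounded martingale $v_l$ converges almost surely to a point of $X=X(n,p)$. Therefore
$$a_0\cdot(v_0-p)\le-\kappa\operatorname{dist}(p,X).$$
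The right-hand side does not depend on the plan. It is negative, because $X$ is compact and $p\notin X$ by (3). As $v_0$ is an arbitrary point of $K_n$, this contradicts $p\in\overline K_n$. ∎
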